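# Joint-Class Densities from Nested Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-to-multi-label (S2M) sampling generates data with a prescribed combination of attributes, although each training example carries only one positive label. It rests on a theorem of Cho, Kim, Khan and Choo, which characterizes when the density of every label combination is the positive part of a minimum minus a maximum of single-class densities. The original proof uses three lemmas, an induction, inclusion–exclusion and a maximal counterexample. We prove the full equivalence by applying one elementary fact twice: among finitely many nested sets, the intersection is the smallest and the union is the largest. The proof is self-contained, and its only calculation is one subtraction.

## 1 Introduction

Conditional generative models are often asked to control several attributes at once, for example to produce a face that is smiling and does not have black hair. Complete annotations for such tasks are expensive. In the *single positive setting* [1], each example reveals just one attribute that it has.

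Cho et al. [2] showed that this supervision suffices when the class priors are known and the classes satisfy a separability assumption. Let $f_k$ be the density of class $k$ weighted by its prior. Their main theorem gives the weighted density of the data lying in all classes of $I$ and in no class of $J$ as $(\min_{i\in I}f_i-\max_{j\in J}f_j)^+$. It also shows that this formula forces the assumptions to hold. Their proof reaches the formula through an alternating sum of $2^{|J|}$ minima, and establishes the converse by a separate argument.

In this paper, we read each number $f_k(x)$ as the measure of a set $A_k$. Separability says that these sets are nested, and the formula gives the measure of $\bigcap_{i\in I}A_i\setminus\bigcup_{j\in J}A_j$. Simplifying this set before measuring it removes the alternating sum. The paper makes two contributions:

- We prove both directions of [2, Theorem 1], with no added hypothesis, from a single short lemma on nested sets.
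- We connect the theorem to classical results on comonotonicity and chain distributions, none of which the proof needs to invoke.

## 2 Related Work

**Generation from single positive labels.** Cole et al. [1] studied the single positive setting for classification. Cho et al. [2] brought it to generation by combining their density formula with a Metropolis–Hastings sampler. The theorem and the notation below are theirs. Their Appendix A contains the only earlier proof of this statement that we know.

**Comonotonicity and chains.** A random vector is comonotonic when it is concentrated on a totally ordered set. Equivalently, its joint distribution function is the minimum of its marginal ones, or it can be represented by increasing functions of one uniform variable; see Dhaene et al. [3, Theorem 2] and the survey [4]. The property can be checked on pairs of coordinates [3]. For binary vectors, these laws are the chain distributions behind the Lovász extension [5], and they are determined by their marginals [6, Fact 3.5]. The same structure appears in Shafer's consonant belief functions [7].

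We borrow two ideas from this literature. Replacing an intersection of nested events by the smallest one is the standard step behind the minimum formula in [3]. Our intervals $[0,f_k(x))$ are the unnormalized form of the representation by one uniform variable. What we add is a way to apply that step directly to both sides of the equivalence in [2].

## 3 Methods

### 3.1 Problem Setting

Let $X$ be the data space and $N=\{1,\dots,n\}$ the set of classes. A label combination consists of a set $I$ of required classes and a set $J$ of excluded classes, and ranges over

$$\mathcal I=\{(I,J): I,J\subseteq N,\ I\neq\emptyset,\ I\cap J=\emptyset\}.$$

The pairs $(S,N\setminus S)$ with $S\ne\emptyset$ index the *joint classes*.

We write $t^+=\max\{t,0\}$ and take a maximum over the empty set to be $0$. The support of a function is $\operatorname{supp}f=\{x:f(x)\neq0\}$. This is the meaning used in the proof in [2], which deduces that two supports are disjoint from the vanishing of the pointwise minimum (see also Section 5).

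### 3.2 Recovering Joint Classes with Nested Sets

In the following theorem, condition (a) says that each label combination is the sum of the joint classes compatible with it. Condition (b) is the separability assumption.

**Theorem 1** (Cho et al. [2]). *For each $(I,J)\in\mathcal I$, let $f_{(I,J)}:X\to[0,\infty)$ be measurable, and write $f_k=f_{(\{k\},\emptyset)}$. The two conditions*

*(a) $f_{(I,J)}=\sum_{S:\,I\subseteq S\subseteq N\setminus J}f_{(S,N\setminus S)}$ for all $(I,J)\in\mathcal I$,*

*(b) $\operatorname{supp}f_{(\{i\},\{j\})}\cap\operatorname{supp}f_{(\{j\},\{i\})}=\emptyset$ for all distinct $i,j\in N$,*

*are together equivalent to*

$$f_{(I,J)}=\Big(\min_{i\in I}f_i-\max_{j\in J}f_j\Big)^+\qquad\text{for all }(I,J)\in\mathcal I.\tag{1}$$

*Proof.* The complete argument is in Appendix A. ∎

For $J=\emptyset$, the right side of (1) is $\min_{i\in I}f_i$. Thus (1) covers both cases of the formula in [2].

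To obtain the target density of S2M sampling, let $y_1,\dots,y_n$ be the binary labels, and let $E$ be the event that $y_i=1$ for $i\in I$ and $y_j=0$ for $j\in J$. The functions $f_{(I,J)}(x)=p(x,E)$ satisfy (a) by marginalization. If (b) holds and $p(E)>0$, then with $\pi_k=p(y_k=1)$,

$$p(x\mid E)=\frac1{p(E)}\Big(\min_{i\in I}\pi_i\,p(x\mid y_i=1)-\max_{j\in J}\pi_j\,p(x\mid y_j=1)\Big)^+ .$$

## 4 Comparison of Proofs

**The original proof.** Table 1 shows what replaces each step of [2, Appendix A].

*Table 1: Steps in the two proofs of Theorem 1.*

| Step | Cho et al. [2] | This paper |
|---|---|---|
| Using (b) | Two lemmas on disjoint supports | The sets $A_k$ are nested |
| Minimum over $I$ | A third lemma, proved by induction | The intersection is the smallest set |
| Maximum over $J$ | Inclusion–exclusion, sorting, and a split into three groups of terms | The union is the largest set |
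| Converse | A maximal counterexample and a case check on the order of three numbers | The same lemma, applied to intervals |

**The route through classical results.** One could also derive the necessity of (1) from the results in Section 2. One would normalize the joint-class values at $x$, show that the label sets of positive mass form a chain, identify the distribution by uniqueness, and add up its masses. The uniqueness statement then carries the main content and needs its own proof. Our argument omits this identification, because it measures the required set in the space where it is given. It also needs no normalization, so ties and zero values require no separate treatment.

## 5 Limitations

The theorem is not new, and our contribution is to its proof. We make no claim about whether (b) holds for a particular dataset.

The meaning of support matters for the statement itself. If $X$ has a topology and supports are replaced by their closures, then (b) becomes stronger, so (a) and (b) still imply (1). The converse becomes false. For example, take $X=[0,1]$, $n=2$, $f_1(x)=x$ and $f_2(x)=1-x$, and define the family by (1). The closed supports in (b) are $[\tfrac12,1]$ and $[0,\tfrac12]$, which meet.

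## 6 Conclusion

Both sides of the equivalence behind S2M sampling say that, at each data point, the densities are the measures of intersections and differences of nested sets. Conditions (a) and (b) express this with families of label sets, and formula (1) expresses it with intervals. One lemma therefore proves both directions.

## A Proof of Main Theorem

Call sets $A_1,\dots,A_n$ *nested* if, of any two, one contains the other. For $(I,J)\in\mathcal I$, put

$$A_{(I,J)}=\bigcap_{i\in I}A_i\setminus\bigcup_{j\in J}A_j .$$

**Lemma 1.** *If $A_1,\dots,A_n$ are nested sets of finite $\mu$-measure, then for all $(I,J)\in\mathcal I$,*

$$\mu(A_{(I,J)})=\Big(\min_{i\in I}\mu(A_i)-\max_{j\in J}\mu(A_j)\Big)^+ .$$

*Proof.* The set $B=\bigcap_{i\in I}A_i$ is the smallest of the $A_i$ with $i\in I$. The set $C=\bigcup_{j\in J}A_j$ is the largest of the $A_j$ with $j\in J$, or is empty if $J=\emptyset$. The claim thus reads $\mu(B\setminus C)=(\mu(B)-\mu(C))^+$. Either $C\subseteq B$ and both sides equal $\mu(B)-\mu(C)$, or $B\subseteq C$ and both sides vanish. ∎

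**Theorem 1** (restated). *Conditions (a) and (b) hold if and only if (1) holds.*

*Proof.* All three statements are pointwise, so fix $x\in X$ and write $f_{(I,J)}$ for the number $f_{(I,J)}(x)$. Condition (b) then says that, for $i\ne j$, at least one of $f_{(\{i\},\{j\})}$ and $f_{(\{j\},\{i\})}$ is zero. In each direction we find nested sets satisfying

$$f_{(I,J)}=\mu(A_{(I,J)})\qquad\text{for all }(I,J)\in\mathcal I.\tag{2}$$

Note that (2) includes $f_k=\mu(A_k)$ and $f_{(\{i\},\{j\})}=\mu(A_i\setminus A_j)$.

*Necessity.* Suppose that (a) and (b) hold. Let $\Omega$ consist of the nonempty $S\subseteq N$ with $f_{(S,N\setminus S)}>0$, and let $\mu$ give each $S\in\Omega$ the mass $f_{(S,N\setminus S)}$. Put

$$A_k=\{S\in\Omega:k\in S\}.$$

Then $A_{(I,J)}=\{S\in\Omega:I\subseteq S\subseteq N\setminus J\}$, so (a) is exactly (2). By (b), one of $A_i\setminus A_j$ and $A_j\setminus A_i$ has measure zero. That set is empty, since every point of $\Omega$ has positive mass. Hence the sets are nested, and Lemma 1 turns (2) into (1).

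*Sufficiency.* Suppose that (1) holds. Let $\mu$ be length on the real line, and put

$$A_k=[0,f_k).$$

These intervals are nested, so Lemma 1 turns (1) into (2). Grouping points $t$ according to $S=\{k:t\in A_k\}$ partitions $A_{(I,J)}$ into the sets $A_{(S,N\setminus S)}$ with $I\subseteq S\subseteq N\setminus J$. Adding their lengths gives (a). Finally, one of $A_i\setminus A_j$ and $A_j\setminus A_i$ is empty, which gives (b). ∎
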